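# Spare Assets and $T^{2/3}$ Regret in Bandit Portfolio Selection with Cardinality Constraint and Small Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online portfolio selection with a cardinality constraint is often cast as a bandit problem, in which the investor sees only the selected assets. Zhu et al. [2020] state an $O(\sqrt T)$ regret bound for a bandit-based method that also pays transaction costs. We determine when bandit feedback permits this rate. The benchmark holds a fixed number $k\ge2$ of $n\ge 2k$ assets, and the investor may select $m\ge k$. For $m<2k$, a sufficiently small cost rate $\lambda>0$ and a sufficiently long horizon, we prove the lower bound $\widetilde\Omega\big((\lambda n^{\lfloor k/(m-k+1)\rfloor})^{1/3}T^{2/3}\big)$ under three standard ways of charging costs. Up to logarithms, it is tight in $T$ and $\lambda$, and also in $n$ when $m=k$ or $m=2k-1$. For $m\ge2k$, regret $\widetilde O(\sqrt T)$ is attainable. Under the turnover penalty of Zhu et al. with a small fixed rate, no number of assets improves on $\sqrt T$.

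## 1 Introduction

Online portfolio selection (OLPS) asks an investor to allocate wealth period by period and to do nearly as well as the best fixed portfolio in hindsight. Zhu et al. [2020] study it with a limit $k$ on the number of assets and with proportional transaction costs. They motivate a bandit formulation by the fact that the investor then needs to watch only the selected assets, and they state an $O(\sqrt T)$ regret bound, with the proof deferred. Their method, LExp4.TCGP, nevertheless reads the whole price vector to train its experts. We ask how many assets an investor who sees only the selected ones needs for such a guarantee.

On one hand, bandits with switching costs have regret $\widetilde\Theta(T^{2/3})$ [Dekel *et al.*, 2014]. This settles the case where the investor and the benchmark each hold one asset.

On the other hand, an investor with even one *spare asset* beyond $k$ has options that a bandit player lacks. By selecting an asset at zero weight, the investor observes a coordinate of the gradient of a concave objective without trading. By giving it a small weight, the investor gains from diversification. Moreover, for $k\ge2$ the benchmark pays rebalancing costs that a lazier investor might avoid.

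We construct a market in which all of this is of negligible use, even with $k-1$ spare assets. It contains many $k$-asset portfolios whose returns coincide in almost every period, and each is nearly optimal among all portfolios the investor may hold. The quality of one of them can be observed only by selecting all of its assets.

Our contributions, for fixed $k\ge2$, $n\ge2k$ and small $\lambda>0$, are as follows: (1) We prove a $T^{2/3}$ lower bound on long horizons for every investor who selects fewer than $2k$ assets (Theorem 1); (2) We give an upper bound that matches it to the extent shown in Table 1 and falls to $\sqrt T$ at $2k$ assets (Theorem 2); and (3) We prove that the regret of Zhu et al. is $\Omega(\lambda\sqrt T)$ even for an unconstrained investor with full feedback (Theorem 3).

| Assets selected | Lower bound | Upper bound |
|---|---|---|
| $m=k$ | $(\lambda n^k)^{1/3}T^{2/3}$ | $(\lambda n^k)^{1/3}T^{2/3}$ |
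| $k<m<2k-1$ | $(\lambda n^{\lfloor k/(m-k+1)\rfloor})^{1/3}T^{2/3}$ | $(\lambda n^{2k-m})^{1/3}T^{2/3}$ |
| $m=2k-1$ | $(\lambda n)^{1/3}T^{2/3}$ | $(\lambda n)^{1/3}T^{2/3}$ |
| $m\ge 2k$ | $\lambda\sqrt T$ (drift penalty only) | $\sqrt{n^kT}$ |

Table 1: Minimax regret for $\lambda\le\lambda_0(k)$ and $T\ge\max\{T_0(k),n^{8k}/\lambda^2\}$. Logarithms and factors depending only on $k$ are omitted.

## 2 Related Work

The closest work falls into three categories.

The first category treats OLPS with one of the two constraints. Without costs and with $m=k$ constant, Ito et al. [2018] show that the bandit regret has order $\sqrt{n^kT}$ up to logarithms. We borrow their idea of hiding a signal in a parity. Without a cardinality constraint, Blum and Kalai [1999] obtain logarithmic regret in net wealth, and Das et al. [2013] obtain $O(\sqrt T)$ regret with a penalty on changes of the target weights.

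The second category is bandits with switching costs. Batching gives $\widetilde O(T^{2/3})$ regret [Arora *et al.*, 2012]. Dekel et al. [2014] prove the matching lower bound, which we use as a black box, and Gan [2026] sharpens its logarithmic factor. For $k$ of $n$ arms with additive losses and semi-bandit feedback, Dong and Tan [2024] prove the lower bound $\widetilde\Omega((\lambda nk)^{1/3}T^{2/3})$. Lower bounds for feedback graphs [Arora *et al.*, 2019; Cesa-Bianchi *et al.*, 2026] assign losses to actions freely, whereas the returns of all portfolios are determined by one price vector.

The third category gives the learner more arms than the benchmark. A second arm restores $\sqrt T$ regret under switching costs [Shi *et al.*, 2022], and our upper bound follows this idea. Without switching costs, mixing two experts gives constant regret for exp-concave losses [Saad and Blanchard, 2023].

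To our knowledge, no earlier lower bound covers bandit OLPS with transaction costs for $k\ge2$, with or without spare assets.

## 3 Problem Settings

There are $n$ assets and $T$ periods. The price relatives $\mathbf r_t\in[1/2,2]^n$ are fixed in advance. A portfolio is a nonnegative vector whose entries sum to one, and $\circ$ is the entrywise product.

**Cardinality Constraint.** In period $t$, a possibly randomized investor selects $S_t\subseteq[n]$ with $|S_t|\le m$ and a portfolio $\mathbf w_t$ with $\mathrm{supp}(\mathbf w_t)\subseteq S_t$. The investor then observes $r_{t,i}$ for $i\in S_t$, and the weights drift to $\hat{\mathbf w}_t=\mathbf w_t\circ\mathbf r_t/\mathbf w_t^\top\mathbf r_t$.

**Transaction Costs.** For a rate $0<\lambda\le1/3$, we consider three conventions:

- *Drift penalty:* $\mathrm{cost}_t=\lambda\|\hat{\mathbf w}_t-\mathbf w_{t+1}\|_1$, as in the regret of Zhu et al.
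- *Net wealth:* $\mathrm{cost}_t=-\log\alpha_t$, where $1=\alpha_t+\lambda\|\hat{\mathbf w}_t-\alpha_t\mathbf w_{t+1}\|_1$, as in their wealth model.
- *Target penalty:* $\mathrm{cost}_t=\lambda\|\mathbf w_t-\mathbf w_{t+1}\|_1$, as in Das et al. [2013].

The right side of the equation for $\alpha_t$ has slope at least $1-\lambda$. The root is therefore unique, and it lies in $[\frac{1-\lambda}{1+\lambda},1]\subseteq[\frac12,1]$. All three costs lie in $[0,3\lambda]$.

**Definition of Regret.** The score of a sequence of portfolios is
$$F(\mathbf w_{1:T})=\sum_{t=1}^T\log(\mathbf w_t^\top\mathbf r_t)-\sum_{t=1}^{T-1}\mathrm{cost}_t .$$
The regret is $\max_{\mathbf u}F(\mathbf u,\dots,\mathbf u)-F(\mathbf w_{1:T})$, where $\mathbf u$ ranges over portfolios with at most $k$ assets. Thus the benchmark pays for its own rebalancing, which is how we read Eqs. (3)–(4) of Zhu et al. We write $R_T^*$ for the minimax expected regret.

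Lower bounds extend to larger $n$ by adding copies of an asset. Indeed, merging the investor's weights on the copies preserves returns and observations, and it increases none of the costs.

Throughout, $c,C,\lambda_0,T_0$ are positive constants depending only on $k$. The values of $c$ and $C$ may change from line to line.

## 4 Methodology

In this section $2\le k\le m<2k\le n$ and $\lambda\le\lambda_0$. We first define the candidate portfolios and the hidden signal, then assemble the market, and finally analyze the regret.

### 4.1 Assets Combinations: Sectors, Baskets and Arms

Let $K=\lfloor n/k\rfloor$ and $d=\lfloor k/(m-k+1)\rfloor$. We may assume $n=kK$. Write $k=b_1+\dots+b_d$ with every $b_j\ge m-k+1$. Divide the assets into $d$ *sectors*, where sector $j$ consists of $K$ *baskets* of $b_j$ assets.

An *arm* $A$ is a union of one basket from each sector. There are $N=K^d$ arms, each of size $k$. Let $\mathbf u_A$ be the uniform portfolio on $A$. Two distinct arms cover more than $m$ assets, so a selected set contains at most one arm. If it contains none, then in some sector every basket has an unselected asset.

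Next we define a noise that cancels on every arm. Pick sector $j$ with probability $b_j/k$, and pick one asset from each of its baskets, uniformly and independently. Let $\mathbf y$ be the indicator vector of the picked assets, and let $\mathbf v=\pm(\mathbf y-\mathbf 1/k)$ with an independent uniform sign. Call its law $\nu$.

Put $\kappa=(k-1)/k^2$ and $\omega=\omega(\mathbf v)=\max_iv_i+\min_iv_i$. Every $\mathbf v$ in the support of $\nu$ satisfies, for all $A$ and $i$,
$$\mathbf u_A^\top\mathbf v=0,\qquad |v_i|\ge 1/k,\qquad v_i^2=\kappa+\omega v_i,\qquad \operatorname{sgn}v_i=2v_i-\omega. \tag{1}$$
Under $\nu$, we have $\mathbb Ev_i=0$ and $\mathbb Ev_i^2=\kappa$.

Fix a default arm. For $|S|\le m$, let $A(S)$ be the arm contained in $S$ if there is one, and the default arm otherwise.

**Lemma 1.** *If $\mathbf w$ is a portfolio supported on $S$, $|S|\le m$ and $\mathbf h=\mathbf w-\mathbf u_{A(S)}$, then $\mathbb E_\nu(\mathbf v^\top\mathbf h)^2\ge c\|\mathbf h\|_1^2$.*

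*Proof.* Since $\mathbf 1^\top\mathbf h=0$, we have $\mathbf v^\top\mathbf h=\pm\mathbf y^\top\mathbf h$. Let $Y$ be the largest possible value of $|\mathbf y^\top\mathbf h|$. The support of $\mathbf h$ meets at most $3k$ baskets, so $Y$ is attained with probability at least $k^{-3k-1}$. It suffices to show $\|\mathbf h\|_1\le CY$.

If $S$ contains no arm, some $\mathbf y$ picks only assets outside $S$. Then $Y\ge1/k$, while $\|\mathbf h\|_1\le2$.

If $S$ contains the arm $A$, every basket outside $A$ has an asset at which $\mathbf h$ vanishes. Picking $i\in A$, and such assets in the other baskets of its sector, gives $|h_i|\le Y$. Picking $i\notin A$, some $i'\in A$ in the same sector, and such assets elsewhere gives $|h_i+h_{i'}|\le Y$. Hence $\|\mathbf h\|_1\le2mY$. ∎

### 4.2 Hidden Signal: Shared Coins

We need a perturbation that changes the law of the common return of the arms but is invisible without a complete arm.

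**Lemma 2.** *There are a finitely supported probability measure $P_0$ on $[0,1]^n$, a signed measure $D$ with $|D|\le P_0$, and a positive integer $R\le C$ such that:*

*(a) On the support of $P_0$, $\mathbf u_A^\top\mathbf z$ has the same value $Z$ for all arms $A$. Moreover, $P_0$ is invariant under permutations of the baskets within a sector.*

*(b) For every $i$ and every function $f$, $(z_i-Z)f(Z)$ integrates to zero under both $P_0$ and $D$.*

*(c) If $|S|\le m$ and $S$ contains no arm, the marginal of $D$ on $S$ is zero. In particular, $D$ has total mass zero.*

*(d) If $f$ is smooth and $(-1)^{R+1}f^{(R)}\ge a>0$ on $[0,1]$, then $\int f(Z)\,dD\ge ca$.*

*Proof.* Let $M=(k!)^m$ and $R=kM$. Take $R$ coins, with values $\beta\in\{0,1\}^R$. Give $b_jM$ of them to sector $j$, and label these by the strings in $[b_j]^m$, using each string equally often.

Let $\tau$ assign a *type* in $[m]$ to each basket. The $\ell$-th asset of basket $g$ receives those coins of its sector whose label has $\ell$ in position $\tau(g)$. Each asset thus receives $M$ coins, and we let $z_i$ be their mean. Each arm partitions all the coins, so $\mathbf u_A^\top\mathbf z=|\beta|/R=:Z$.

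For nonempty $U\subseteq[m]$, let $\pi_U$ be the law under which the types are independent and uniform on $U$. Define
$$\pi=\sum_{U}(-1)^{m-|U|}\frac{|U|^m}{m!}\pi_U,\qquad \bar\pi=\sum_U\frac{|U|^m}{m!}\pi_U .$$
Such signed mixtures appear in the finite de Finetti theorem [Kerns and Székely, 2006]. The total mass $\Gamma$ of $\bar\pi$ is at most $C$.

Prescribe the types of $\ell\le m$ baskets, and let $I$ be the set of types used. The $\pi$-mass of this event is
$$\frac1{m!}\sum_{U\supseteq I}(-1)^{m-|U|}|U|^{m-\ell}.$$
By inclusion–exclusion, the sum counts the maps $[m-\ell]\to[m]$ whose image contains $[m]\setminus I$. So $\pi$ has total mass one, and the mass of the event is zero when $|I|<\ell$. In other words, the marginal of $\pi$ on at most $m$ baskets is supported on assignments of distinct types.

Let $P_0$ and $D$ be the images under $(\tau,\beta)\mapsto\mathbf z$ of the weights
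$$\Gamma^{-1}2^{-R}\,\bar\pi(\tau)\qquad\text{and}\qquad \Gamma^{-1}2^{-R}(-1)^{|\beta|+1}\pi(\tau).$$
Then $|D|\le P_0$, and (a) holds. For (b), both weights depend on $\beta$ only through $|\beta|$, and for fixed $\tau$ and $|\beta|$ the average of $z_i$ is $Z$.

For (c), $\mathbf z_S$ depends on $\tau$ only through the baskets meeting $S$, so we may assume that these have distinct types. Take a sector in which every basket has an asset outside $S$. Because the types are distinct, some label points to an asset outside $S$ in each basket of this sector that meets $S$. A coin with this label does not affect $\mathbf z_S$, and flipping it negates the weight.

For (d), the mean value theorem for finite differences gives $\xi\in[0,1]$ with
$$\int f(Z)\,dD=\frac{1}{\Gamma2^R}\sum_{\ell=0}^R(-1)^{\ell+1}\binom R\ell f(\ell/R)=\frac{(-1)^{R+1}f^{(R)}(\xi)}{\Gamma(2R)^R}.\qquad∎$$

We now encode a reward vector $x\in[0,1]^N$, indexed by the arms, whose entries differ by at most $\varepsilon$. Assume $\zeta:=2^kN\varepsilon\le1/2$.

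For a set $U$ of assets, let $O_U$ act on measures by setting the coordinates in $U$ to zero. Put
$$D_A=\sum_{U\subseteq A}(-1)^{|U|}O_UD,\qquad P_1=\frac1{2^kN}\sum_A\sum_{U\subseteq A}O_UP_0,\qquad \mu_0=(1-\zeta)P_0+\zeta P_1 .$$
With $x_{\min}=\min_Ax(A)$, define
$$\mu_x=\mu_0+\tfrac12x_{\min}D+\tfrac12\sum_A\big(x(A)-x_{\min}\big)D_A .$$

**Lemma 3.** *The measure $\mu_x$ is a probability measure within $\ell_1$ distance $3\zeta$ of the probability measure $\tilde\mu=P_0+\frac12x_{\min}D$. For $|S|\le m$, its marginal on $S$ equals that of the probability measure $\mu_0+\frac12x(A(S))D$.*

*Proof.* The measures $D$ and $D_A$ have mass zero, $|D|\le P_0$, and $\varepsilon\sum_A|D_A|\le\zeta P_1$. These facts show that all three are probability measures, and they give the distance bound.

Now take marginals on $S$. If some $i\in A$ lies outside $S$, the terms $U$ and $U\cup\{i\}$ of $D_A$ cancel in pairs. If $A\subseteq S$ and $U\neq\emptyset$, then $S\setminus U$ contains no arm, so $O_UD$ has zero marginal on $S$ by Lemma 2(c). Hence the marginal of $D_A$ is that of $D$ when $A\subseteq S$, and zero otherwise. This proves the claim when $S$ contains an arm. When it contains none, both marginals equal that of $\mu_0$. ∎

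### 4.3 The Market

The benchmark must rebalance against the noise $\mathbf v$. We add just enough mean reversion to make these trades worth their cost. This is the shadow price method for transaction costs [Czichowsky *et al.*, 2014], used here to design a market.

Let $\delta=1/4$ and $\rho=1/(8k)$. Define
$$\lambda'(\mathbf v)=\frac{2\lambda}{1+\lambda\omega},\qquad \mathbf q(\mathbf v)=\mathbf 1-\lambda'\mathbf v=\frac{\mathbf 1-\lambda\operatorname{sgn}\mathbf v}{1+\lambda\omega}.$$
Each convention has a reversal probability $\theta$, a price rule and a potential $\phi$:

| Convention | $\theta(\mathbf v)$ | $r_{t,i}$ | $\phi(\mathbf v,\mathbf w)$ |
|---|---|---|---|
| Drift penalty | $2\lambda/\big(\delta-2\lambda(1-\delta\omega-\delta^2\kappa)\big)$ | $p_{t,i}$ | $-2\lambda\mathbf v^\top\mathbf w$ |
| Net wealth | $\lambda'/\delta$ | $p_{t,i}/q_i(\mathbf v_t)$ | $\log(\mathbf q(\mathbf v)^\top\mathbf w)$ |
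| Target penalty | $0$ | $p_{t,i}$ | $0$ |

**Algorithm 1** Generate the Market

*Input:* reward vectors $x_1,\dots,x_T$, each as in Section 4.2. Draw $\mathbf v_0\sim\nu$. For $t=1,\dots,T$:

1. With probability $\theta(\mathbf v_{t-1})$, the period is a *reversal*: set $\mathbf v_t=-\mathbf v_{t-1}$ and $\mathbf z_t=\mathbf 0$.
2. Otherwise it is *fresh*: draw $\mathbf v_t\sim\nu$ and $\mathbf z_t\sim\mu_{x_t}$ independently.
3. Set $\mathbf p_t=\mathbf 1+\delta\mathbf v_t+\rho\mathbf z_t$, and output $\mathbf r_t$ by the price rule.

For small $\lambda_0$, we have $\theta\in[0,1/2]$ and $\mathbf r_t\in[1/2,2]^n$. Define
$$G_t(\mathbf w)=\log(\mathbf w^\top\mathbf r_t)+\phi\Big(\mathbf v_t,\frac{\mathbf w\circ\mathbf r_t}{\mathbf w^\top\mathbf r_t}\Big)-\phi(\mathbf v_{t-1},\mathbf w),$$
$$\mathrm{slack}_t=\mathrm{cost}_t-\phi(\mathbf v_t,\mathbf w_{t+1})+\phi(\mathbf v_t,\hat{\mathbf w}_t).$$
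The potentials telescope, so
$$\Big|F(\mathbf w_{1:T})-\sum_{t\le T}G_t(\mathbf w_t)+\sum_{t<T}\mathrm{slack}_t\Big|\le C. \tag{2}$$

**Lemma 4.** *We always have $\mathrm{slack}_t\ge0$, with equality if $\mathbf w_t=\mathbf w_{t+1}=\mathbf u_A$. If $\mathbf w_t$ and $\mathbf w_{t+1}$ are within $\ell_1$ distance $1/(10k)$ of $\mathbf u_A$ and $\mathbf u_{A'}$ respectively, with $A\ne A'$, then $\mathrm{slack}_t\ge\lambda/(20k)$.*

*Proof.* For the target penalty the claims are immediate. For the other two conventions, write $\mathbf v,\mathbf p,\mathbf r,\mathbf q$ for the values in period $t$. Take $\alpha=1$ for the drift penalty and $\alpha=\alpha_t$ for net wealth. Let
$$\mathbf a=\hat{\mathbf w}_t-\alpha\mathbf w_{t+1},\qquad e=\|\mathbf a\|_1-(\operatorname{sgn}\mathbf v)^\top\mathbf a\ge0.$$
For the drift penalty, (1) gives $\mathrm{slack}_t=\lambda e$. For net wealth, the equation defining $\alpha$ is equivalent to
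$$\alpha\,\mathbf q^\top\mathbf w_{t+1}=\mathbf q^\top\hat{\mathbf w}_t-\frac{\lambda e}{1+\lambda\omega}. \tag{3}$$
Hence $\mathrm{slack}_t=-\log\big(1-\frac{\lambda e}{(1+\lambda\omega)\mathbf q^\top\hat{\mathbf w}_t}\big)\ge\lambda e/2$, and the slack vanishes when $e=0$.

Suppose $\mathbf w_t=\mathbf w_{t+1}=\mathbf u_A$, and put $P=\mathbf u_A^\top\mathbf p$. Since $\rho<\delta/k$, the difference $p_i-P$ has the sign of $v_i$. For the drift penalty this gives $e=0$. For net wealth, try $\alpha=P/\mathbf u_A^\top\mathbf r=\mathbf q^\top\hat{\mathbf w}_t$. For $i\in A$, $a_i$ is then a positive multiple of $p_i-Pq_i=p_i-P+P\lambda'v_i$, which has the sign of $v_i$. So $e=0$. Since $\mathbf q^\top\mathbf u_A=1$, (3) holds, and this $\alpha$ is the unique root.

For the last claim, all baskets of a sector carry the same multiset of values of $\mathbf v$. So there are $i\in A\setminus A'$ and $i'\in A'\setminus A$ with $v_i=v_{i'}$. Drift changes each weight by a factor in $[1/4,4]$, and $\alpha\in[1/2,1]$. Thus
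$$a_i\ge\frac{0.9}{4k}-\frac{0.1}{k}\ge\frac1{20k},\qquad a_{i'}\le\frac{0.4}{k}-\frac{0.9}{2k}=-\frac1{20k}.$$
One of these has the sign opposite to $v_i$, so $e\ge1/(10k)$. ∎

Let $H_t(\mathbf w)=\mathbb E[G_t(\mathbf w)\mid\mathbf v_{t-1},x_t]$.

**Lemma 5.** *(a) If $x_t(A)\ge x_t(A')$, then $H_t(\mathbf u_A)-H_t(\mathbf u_{A'})\ge c\,(x_t(A)-x_t(A'))$.*

*(b) If $\mathbf w$ is a portfolio supported on $S$ and $|S|\le m$, then*
$$H_t(\mathbf w)\le H_t(\mathbf u_{A(S)})+C\zeta^2-c\|\mathbf w-\mathbf u_{A(S)}\|_1^2 .$$

*Proof.* Drop the index $t$ and write $\mathbf v'=\mathbf v_{t-1}$. Then
$$G(\mathbf w)=\log(\mathbf w^\top\mathbf p)+\begin{cases}-2\lambda\,\dfrac{\mathbf w^\top(\mathbf v\circ\mathbf p)}{\mathbf w^\top\mathbf p}+2\lambda\,\mathbf v'^\top\mathbf w&\text{(drift penalty)},\\[2mm] -\log(\mathbf q(\mathbf v')^\top\mathbf w)&\text{(net wealth)},\\ 0&\text{(target penalty)}.\end{cases}\tag{4}$$

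(a) By (1), the terms involving $\mathbf v'$ in (4) vanish at every $\mathbf u_A$, and in a reversal $G(\mathbf u_A)$ does not depend on $A$. In a fresh period, averaging $G(\mathbf u_A)$ over $\mathbf v$ gives $f(\mathbf u_A^\top\mathbf z)$, where
$$f(s)=\log(1+\rho s)-\frac{2\lambda\delta\kappa}{1+\rho s}$$
and the second term is present only for the drift penalty. By Lemma 3 with $S=A$, the mean of $f(\mathbf u_A^\top\mathbf z)$ is
$$\int f(\mathbf u_A^\top\mathbf z)\,d\mu_0+\tfrac12x(A)\int f(Z)\,dD .$$
The first integral does not depend on $A$, because $\mu_0$ inherits the symmetry in Lemma 2(a). The $R$-th derivatives of both terms of $f$ have sign $(-1)^{R+1}$, and that of the logarithm has magnitude at least $c$. So the second integral is at least $c$ by Lemma 2(d). A period is fresh with probability at least $1/2$, which proves (a).

(b) Let $\mathbf u=\mathbf u_{A(S)}$, $\mathbf h=\mathbf w-\mathbf u$ and $P=\mathbf u^\top\mathbf p$. We first show that, with $\tilde\mu$ in place of $\mu_x$, the partial derivative $\partial_iH(\mathbf u)$ is the same for all $n$ assets. At $\mathbf u$, the partial derivatives of $\log(\mathbf w^\top\mathbf p)$ and of the fraction in (4) are
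$$\frac{p_i}{P}\qquad\text{and}\qquad g_i=\frac{v_ip_i}{P}-\frac{\big(\delta\kappa+\rho\,\mathbf u^\top(\mathbf v\circ\mathbf z)\big)p_i}{P^2}.$$

In a fresh period under $\tilde\mu$, we have $P=1+\rho Z$ and $\mathbb E[z_i\mid Z]=Z$ by Lemma 2(a,b). Also $\mathbf v$ is symmetric and independent of $\mathbf z$. Hence $\mathbb E[p_i/P]=1$ and
$$\mathbb Eg_i=\delta\kappa\,\mathbb E[1/P]-\delta\kappa\,\mathbb E[1/P]-\rho\delta\,\mathbb E[Z/P^2]\,\mathbb E[v_i\,\mathbf u^\top\mathbf v]=0.$$

In a reversal, $P=1$ and $p_i=1-\delta v_i'$. By (1), $g_i=-v_i'(1-\delta\omega-\delta^2\kappa)$. Here and in the next display, $\omega$, $\theta$ and $\lambda'$ are evaluated at $\mathbf v'$. Altogether, $\partial_iH(\mathbf u)$ equals, in the three conventions respectively,
$$1+v_i'\big[2\lambda-\theta\big(\delta-2\lambda(1-\delta\omega-\delta^2\kappa)\big)\big],\qquad v_i'(\lambda'-\theta\delta),\qquad 1.$$
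By the choice of $\theta$, none of these depends on $i$.

We return to $\mu_x$. The partial derivatives of $G$ are bounded and $\mathbf 1^\top\mathbf h=0$, so Lemma 3 gives $\nabla H(\mathbf u)^\top\mathbf h\le C\zeta\|\mathbf h\|_1$.

Along the segment from $\mathbf u$ to $\mathbf w$, the first term of (4) has second derivative at most $-(\mathbf h^\top\mathbf p)^2/4$. The other terms have second derivative at most $C\lambda\|\mathbf h\|_1^2$. In a fresh period,
$$\mathbb E(\mathbf h^\top\mathbf p)^2\ge\delta^2\,\mathbb E(\mathbf h^\top\mathbf v)^2\ge c\|\mathbf h\|_1^2$$
by Lemma 1. For small $\lambda_0$, Taylor's theorem therefore gives
$$H(\mathbf w)\le H(\mathbf u)+C\zeta\|\mathbf h\|_1-c\|\mathbf h\|_1^2.$$
The linear term is at most $C\zeta^2$ plus half of the quadratic term's magnitude, which proves (b). ∎

### 4.4 Analysis of Regret

**Theorem 1.** *Let $2\le k\le m<2k\le n$ and $N=\lfloor n/k\rfloor^{\lfloor k/(m-k+1)\rfloor}$. If $0<\lambda\le\lambda_0$ and $T\ge\max\{T_0,N^8,1/\lambda\}$, then under each of the three conventions*
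$$R_T^*\ \ge\ c\,\frac{(\lambda N)^{1/3}\,T^{2/3}}{\log T}.$$

We use the following published result.

**Fact** [Dekel *et al.*, 2014, Figure 1 and Theorem 2]. *For $N\ge2$ and $T'\ge\max\{N,6\}$, there are a random arm $\chi$ and random losses $L_1,\dots,L_{T'}\in[0,1]^N$ with $0\le L_s(A)-L_s(\chi)\le(N/T')^{1/3}$ for all $s$ and $A$, such that every player with bandit feedback satisfies*
$$\mathbb E\Big[\sum_s\big(L_s(A_s)-L_s(\chi)\big)+\#\{s:A_{s+1}\ne A_s\}\Big]+1\ge\frac{N^{1/3}T'^{2/3}}{100\log_2T'}.$$

They state it for deterministic players. It extends to randomized players by conditioning on the random seed.

*Proof of Theorem 1.* Let $B=\lceil1/\lambda\rceil$, $T'=BT$ and $\varepsilon=(\lambda N/T)^{1/3}$. Define $x_t$ as one minus the average of $L_s$ over the $t$-th block of $B$ rounds. Then $0\le x_t(\chi)-x_t(A)\le\varepsilon$. The assumptions on $T$ give
$$N^2\varepsilon\le T^{-1/24},\qquad \varepsilon T\ge T^{1/3}. \tag{5}$$
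In particular, $\zeta\le1/2$ for large $T_0$. Run Algorithm 1 on $x_1,\dots,x_T$. This market does not depend on the investor's actions.

Fix an investor and put $A_t=A(S_t)$. A bandit player can simulate this investor as follows. The player generates the reversals and the vectors $\mathbf v_t$. It pulls $A_t$ throughout block $t$ and so learns $x_t(A_t)$. In a fresh period it then draws $\mathbf z$ from $\mu_0+\frac12x_t(A_t)D$, and in a reversal it sets $\mathbf z=\mathbf 0$. It reports the resulting price relatives on $S_t$.

By Lemma 3, these reports have the correct conditional law. So $(\chi,x_{1:T},A_{1:T})$ has the same law in the simulation as in the market. Let $W=\#\{t:A_{t+1}\ne A_t\}$. Dividing the Fact by $B$ and using $1/\lambda\le B\le2/\lambda\le2T$ gives
$$\mathbb E\Big[\sum_t\big(x_t(\chi)-x_t(A_t)\big)+\lambda W\Big]\ge\frac{c\,\varepsilon T}{\log T}-1. \tag{6}$$

Now compare the investor with $\mathbf u_\chi$, whose slack is zero by Lemma 4. Given $\chi$, $x_{1:T}$, the past and the investor's seed, the mean of $G_t(\mathbf w_t)$ is $H_t(\mathbf w_t)$, and likewise for $\mathbf u_\chi$. With $\mathbf h_t=\mathbf w_t-\mathbf u_{A_t}$, (2) and Lemma 5 show that the expected regret is at least
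$$\mathbb E\Big[c\sum_t\big(x_t(\chi)-x_t(A_t)\big)+c\sum_t\|\mathbf h_t\|_1^2+\sum_t\mathrm{slack}_t\Big]-C\zeta^2T-C .$$

Whenever $A_{t+1}\ne A_t$, Lemma 4 shows that either one of $\|\mathbf h_t\|_1,\|\mathbf h_{t+1}\|_1$ exceeds $1/(10k)$, or $\mathrm{slack}_t\ge\lambda/(20k)$. So the last two sums contribute at least $c\lambda W$. By (6), the expected regret is at least
$$\frac{c\,\varepsilon T}{\log T}-CN^2\varepsilon^2T-C .$$
By (5), the subtracted terms are at most half of the first when $T_0$ is large. Some realization of the market gives at least this expected regret. ∎

**Side information.** The simulation remains valid if $\mathbf v_{t-1}$ is revealed before period $t$. Any $k-1$ assets contain no arm, so their conditional joint law given the past and the hidden rewards is a known function of $\mathbf v_{t-1}$. The bound therefore holds in this random market even if all these laws are supplied as side information. For $k\ge3$, they include the exact means and covariances of all assets.

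## 5 Tightness of the Bounds

### 5.1 Upper Bound: Batching with Free Probes

Let $s=\min\{m-k,k\}$. Let $\mathcal U$ consist of the portfolios with at most $k$ assets whose weights are multiples of $1/T$. Then $\log|\mathcal U|\le\Lambda:=k\log(n(T+1))$.

For each $\mathbf u\in\mathcal U$, fix a *core* $I(\mathbf u)$ of size $k-s$ and a set $J(\mathbf u)$ of size $s$ that together contain its support. Put $N_1=\binom n{k-s}$ and $N_2=\binom ns$.

Let $\ell_t(\mathbf u)\in[0,3]$ be $\log2-\log(\mathbf u^\top\mathbf r_t)$ plus the cost that the constant portfolio $\mathbf u$ pays after period $t$. It depends only on the price relatives in the support of $\mathbf u$.

**Algorithm 2** Batched Exponential Weights with Probes

*Input:* a block length $B\le T$ and a rate $\eta$. For each block of $B$ periods:

1. Let $Q(\mathbf u')\propto\exp\big(-\eta\sum\hat\ell_t(\mathbf u')\big)$, where the sum is over earlier blocks. Draw $\mathbf u\sim Q$ and use it throughout the block.
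2. In each period, draw a uniform $s$-subset $J_t\subseteq[n]$ and select $S_t=I(\mathbf u)\cup J(\mathbf u)\cup J_t$.
3. Writing $Q[I]$ for the $Q$-probability of core $I$, set
$$\hat\ell_t(\mathbf u')=\frac{N_2\,\ell_t(\mathbf u')}{Q[I(\mathbf u')]}\,\mathbb 1\{I(\mathbf u')=I(\mathbf u),\ J(\mathbf u')=J_t\}.$$

**Theorem 2.** *Let $2\le k\le m\le n$ and $0<\lambda\le1/3$. Under each of the three conventions,*
$$R_T^*\le\begin{cases}C(\lambda n^{2k-m}\Lambda)^{1/3}T^{2/3}+C\sqrt{n^kT\Lambda}&\text{if }m<2k,\\ C\sqrt{n^kT\Lambda}&\text{if }m\ge2k.\end{cases}$$

*Proof.* The function $\ell_t$ is $C$-Lipschitz in the $\ell_1$ norm. For net wealth this follows from the slope bound in Section 3. So restricting the benchmark to $\mathcal U$ loses at most $C$.

The estimates are unbiased. The sum of $\hat\ell_t(\mathbf u')$ over a block has second moment at most $9(B^2+BN_2)/Q[I(\mathbf u')]$. The $Q$-average of this bound is at most $9N_1B(B+N_2)$. There are at most $2T/B$ blocks. The standard inequality for exponential weights with nonnegative losses therefore bounds the expected regret in the losses $\ell_t$ by
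$$\Lambda/\eta+9\eta TN_1(B+N_2). \tag{7}$$
Each change of $\mathbf u$ costs at most $3\lambda$ more.

If $m<2k$, there are at most $T/B$ changes. Optimizing $\eta$ gives $6\sqrt{\Lambda TN_1(B+N_2)}+3\lambda T/B$. Take $B=\lceil(\lambda^2T/(N_1\Lambda))^{1/3}\rceil$, and use $N_1\le n^{2k-m}$ and $N_1N_2\le n^k$.

If $m\ge2k$, take $B=1$. All cores are empty, so the distributions $Q_t$ do not depend on the portfolios drawn. As in Geulen et al. [2010], we can couple successive draws so that, given the probes, they have laws $Q_t$ and change with probability $\frac12\|Q_{t+1}-Q_t\|_1$. Since $Q_{t+1}\ge Q_t(1-\eta\hat\ell_t)$ pointwise, this probability has mean at most $3\eta$. Adding $9\lambda\eta T$ to (7) and optimizing $\eta$ completes the proof. ∎

### 5.2 The Drift Penalty Never Allows Less than $\sqrt T$

**Theorem 3.** *Let $2\le k\le m\le n$, $n\ge4$, $0<\lambda\le\lambda_0$ and $T\ge T_0$. Under the drift penalty, $R_T^*\ge c\lambda\sqrt T$, even if the investor observes all price relatives.*

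*Proof.* We may take $n=4$. Let $\delta=1/4$ and $\theta=\lambda/(\delta-\lambda+\lambda\delta^2)\le1/2$. Starting from $\xi_0=1$, let
$$\mathbf r_t=\mathbf 1+\xi_t(d_{t,1},-d_{t,1},d_{t,2},-d_{t,2}).$$
With probability $\theta$, set $\xi_t=-\xi_{t-1}$ and $\mathbf d_t=(\delta,\delta)$. Otherwise $\xi_t$ is a uniform sign and, independently, $\mathbf d_t$ is uniform on $\{(\delta,0),(0,\delta)\}$.

Describe a portfolio by $\mathbf a=(w_1+w_2,w_3+w_4)$ and $\mathbf h=(w_1-w_2,w_3-w_4)$. We have
$$\mathrm{cost}_t\ge\lambda\xi_t\,(1,-1,1,-1)^\top(\hat{\mathbf w}_t-\mathbf w_{t+1}).$$
Telescoping gives $F\le\sum_tG_t(\mathbf w_t)+2\lambda$, where now
$$G_t=\log(1+\xi_t\mathbf d_t^\top\mathbf h)-\lambda\frac{\xi_t(h_1+h_2)+\mathbf d_t^\top\mathbf a}{1+\xi_t\mathbf d_t^\top\mathbf h}+\lambda\xi_{t-1}(h_1+h_2).$$

Fix $\mathbf a$ and condition on the past. At $\mathbf h=\mathbf 0$, each partial derivative of $\mathbb EG_t$ in $\mathbf h$ equals
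$$\xi_{t-1}\big(\lambda-\theta(\delta-\lambda+\lambda\delta^2)\big)=0.$$
The second derivative along the segment from $\mathbf 0$ to $\mathbf h$ is at most $(-\delta^2/16+C\lambda)\|\mathbf h\|_2^2\le0$. Hence $\mathbb EG_t\le-\lambda\bar d$, where $\bar d=\mathbb Ed_{t,1}=\mathbb Ed_{t,2}$. Every investor thus has $\mathbb EF\le-\lambda\bar dT+2\lambda$.

The uniform portfolio on pair $j\in\{1,2\}$ has gross return one in every period, and its score is $-\lambda\sum_{t<T}d_{t,j}$. The better of the two has expected score
$$-\lambda\bar d(T-1)+\frac\lambda2\,\mathbb E\Big|\sum_{t<T}(d_{t,1}-d_{t,2})\Big|.$$
The summands are independent and symmetric. Each is $\pm\delta$ with probability at least $1/2$ and zero otherwise. By Khintchine's inequality, the last expectation is at least $c\sqrt T$. ∎

### 5.3 Comparison in Three Typical Cases

We keep the conditions of Table 1.

(1) *No spare asset ($m=k$):* The minimax regret is $\widetilde\Theta((\lambda n^k)^{1/3}T^{2/3})$. Zhu et al. state a cost term $\lambda O(\sqrt T)$ that does not depend on the number of combinations. Under bandit feedback, both its exponent and this independence are impossible.

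(2) *Almost twice the assets ($m=2k-1$):* The minimax regret is $\widetilde\Theta((\lambda n)^{1/3}T^{2/3})$. The spare assets save a factor $n^{(k-1)/3}$ and leave the exponent of $T$ unchanged.

(3) *At least twice the assets ($m\ge2k$):* Under the drift penalty, for fixed $n$ and $\lambda$, the minimax regret is $\widetilde\Theta(\sqrt T)$. Theorem 3 does not extend to net wealth, where $m=n$ allows logarithmic regret [Blum and Kalai, 1999].

## 6 Conclusions

For fixed $k\ge2$, $n\ge2k$ and a small fixed cost rate, we have determined the horizon exponent of the regret of Zhu et al. under bandit feedback. It is $2/3$ with fewer than $2k$ selected assets and $1/2$ otherwise. The $T^{2/3}$ bound also holds for net wealth and for the target penalty. Three questions remain. The first is the exponent of $n$ for $k<m<2k-1$, where our bounds differ. The second is the dependence on $k$, since our lower bound constant decays very rapidly with it. The third is the regret for large cost rates and short horizons.
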